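# A LINEAR BOUND IN THE QUANTITATIVE STEINITZ THEOREM, AND THE OPTIMAL ORDER WITH $(2+\varepsilon)d$ POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of a least-squares fit from $2d$ weighted examples comes from choosing a positively spanning set of gradients. How well such a set can be made to span is the quantitative Steinitz problem. Bárány, Katchalski and Pach conjectured that if the convex hull of a set in $\mathbb R^d$ contains the unit ball, then the hull of some $2d$ of its points contains the concentric ball of radius $c/\sqrt d$. Ivanov and Naszódi proved this with radius $1/(5d^2)$. We prove it with radius $1/(12d)$. We also reach the conjectured order when $(2+\varepsilon)d$ points are allowed: for $0<\varepsilon\le1$ the radius is at least $\varepsilon^2/(201\sqrt d)$. In the dual Helly problem, one subfamily of at most $2d$ convex sets approximates a bounded, full-dimensional intersection within a factor $12d$ in homothety, $8d$ in diameter and $(30\sqrt d)^d$ in volume. The first and third bounds are optimal apart from the constants $12$ and $30$. Both proofs maximise a volume divided by an exponential integral over the polar polytope. The conjecture with exactly $2d$ points remains open.

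## 1. Introduction

**1.1. Selection at the Steinitz budget.** Steinitz's theorem [4] says that if the origin is interior to the convex hull of $X\subset\mathbb R^d$, then it is interior to the hull of at most $2d$ points of $X$. Hanneke, Moran, Shlimovich and Yehudayoff [2] applied it to loss gradients, and showed that $2d$ weighted examples reproduce any least-squares fit. The exact risk ratios of [1] and [3] below that budget start from a positively spanning set of gradients of minimum cardinality.

These arguments do not control how deep the origin lies in the selected hull, and minimum cardinality can be a bad choice. For $d\ge2$, the smallest positively spanning subset of $\{\pm e_1,\dots,\pm e_d,-\delta\mathbf 1\}$ is $\{e_1,\dots,e_d,-\delta\mathbf 1\}$. The boundary of its hull approaches the origin as $\delta\downarrow0$.

Let $B$ be the Euclidean unit ball. Write $r(d,n)$ for the largest $r$ such that every finite $X\subset\mathbb R^d$ with $B\subset\operatorname{conv}X$ has a subset $S$ with

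$$|S|\le n,\qquad rB\subset\operatorname{conv}S. \tag{1}$$

The cross-polytope shows that the question only arises for $n\ge2d$. In data selection, $r(d,n)$ measures how much tolerance to a change of regulariser can be retained by $n$ examples (Section 7).

**1.2. What is known, and the open range.** Bárány, Katchalski and Pach [5] proved $r(d,2d)\ge d^{-2d}$ and conjectured $r(d,2d)\ge c/\sqrt d$. Ivanov and Naszódi [6] obtained the first polynomial bound, $r(d,2d)\ge1/(5d^2)$, which is the best we know of. Their Theorem 2 gives

$$r(d,n)\le\sqrt n/d. \tag{2}$$

Ivanov's solution of Zong's problem [7] sharpens this to $r(d,2d)\le1/\sqrt d$.

The polar question asks for $2d$ members of a family of convex sets whose intersection is not much larger than that of the whole family. For containment in a homothet and for diameter, the known factor has order $d^2$. This is due to Almendra-Hernández, Ambrus and Kendall [9], improving [8]. Brazitikos [12] obtained order $d^{3/2}$ for the diameter with $\alpha d$ sets, where $\alpha$ is an absolute constant. For volume, Naszódi [10] proved the factor $(Cd)^{2d}$ and showed that $(cd)^{d/2}$ is necessary. Brazitikos [11] lowered the upper bound to $(Cd)^{3d/2}$.

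**1.3. Results.**

**Theorem 1 (Theorem A).** *For every $d\ge1$ and every $0<\varepsilon\le1$,*

$$r(d,2d)\ \ge\ \frac1{12d},\qquad r\big(d,\lfloor(2+\varepsilon)d\rfloor\big)\ \ge\ \frac{\varepsilon^2}{201\sqrt d}.$$

By (2), the second bound has the optimal order in $d$ for each fixed $\varepsilon$.

**Theorem 2 (Theorem B).** *Let $\mathcal F$ be a finite family of closed convex sets in $\mathbb R^d$ whose intersection $K$ is bounded and has nonempty interior. There are a point $c\in K$ and at most $2d$ members of $\mathcal F$ whose intersection $K'$ satisfies all of*

1. $K'-c\subset12d\,\big((K-c)\cap(c-K)\big)$;
2. $\operatorname{diam}K'\le8d\operatorname{diam}K$;
3. $\operatorname{vol}K'\le(30\sqrt d)^d\operatorname{vol}K$.

*Moreover, for $0<\varepsilon\le1$, some subfamily of at most $(2+\varepsilon)d$ members has an intersection of diameter at most $402\,\varepsilon^{-2}\sqrt d\operatorname{diam}K$.*

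Two remarks fix the scope.

*What is settled.* With $2d$ sets, the optimal homothety factor has order $d$, and the $d$-th root of the optimal volume factor has order $\sqrt d$. With $(2+\varepsilon)d$ points and $\varepsilon$ fixed, the optimal Steinitz radius has order $1/\sqrt d$.

*What is not.* We do not prove the conjecture of [5]. With exactly $2d$ points the radius lies between $1/(12d)$ and $1/\sqrt d$, and Section 8 explains where our argument stops. We also make no claim about the risk ratios for $d<n<2d$.

**1.4. Related work.** The plan of choosing $d$ constraints by a determinant and $d$ more by Carathéodory's theorem is that of [10, 9, 6]. The estimates of [9, 6] lose one factor $d$ in passing to a simplex and a second from the asymmetry of the body. We avoid the second loss by dividing the determinant by an exponential integral, so that the constraints and the centre are chosen together. The logarithm of this integral is the function behind the entropic barrier of Bubeck and Eldan [14].

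The second half of Theorem A goes through a one-sided sparsification of zonotopes that keeps the barycentre exactly (Theorem 7). Two-sided sparsification, without that condition, is possible with $O(d\log d)$ segments by Talagrand [16] and with $O(d)$ segments by Reis and Rothvoss [13]. From [13] we take the idea of following the volume of a body as segments are added and subtracted.

## 2. Preliminaries

Let $s_1,\dots,s_N$ be affine functions on $\mathbb R^d$, none identically zero, and put

$$P=\{x:s_i(x)\ge0\text{ for all }i\},\qquad P_S=\{x:s_i(x)\ge0\text{ for all }i\in S\}.$$

We assume that $P$ is bounded with nonempty interior. Every $s_i$ is then positive on that interior.

**2.1. The exponential integral.** For affine $f$ let

$$I(f)=\int_Pe^{f(x)}\,dx.$$

Let $\nu_f$ be the probability measure on $P$ with density $e^f/I(f)$, and let $c_f$ be its barycentre, an interior point of $P$. For affine $g$, differentiation under the integral gives

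$$I(f+\tau g)=I(f)\big(1+\tau g(c_f)+O(\tau^2)\big)\qquad(\tau\to0). \tag{3}$$

Jensen's inequality gives

$$I(f)\ge e^{f(c_0)}\operatorname{vol}P, \tag{4}$$

where $c_0$ is the centroid of $P$. In particular, $I(\sum t_is_i)$ grows exponentially as $t\to\infty$ in $\mathbb R^N_{\ge0}$.

The next two estimates are standard; the second appears in Kalai and Vempala [15]. We include the proofs.

**Lemma 3.** *Let $f$ be affine.*

(a) *If $g$ is affine, $g\ge0$ on $P$ and $g(c_f)=\frac12$, then $I(f+g)\le2I(f)$.*

(b) $\max_Pf\le f(c_f)+d$.

*Proof.* (a) Put $T(a)=\nu_f\{g>a\}$. By Prékopa's theorem [17], marginals of log-concave functions are log-concave, so $T$ is log-concave. Since $T(0)=1$, we have $T(a+b)\le T(a)T(b)$ for $a,b\ge0$. Also $\int_0^\infty T=g(c_f)=\frac12$. The quantity

$$J=\int_0^\infty e^aT(a)\,da=\int e^g\,d\nu_f-1$$

is finite. Substituting $e^a=1+\int_0^ae^b\,db$ and changing the order of integration,

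$$J=\tfrac12+\int_0^\infty e^b\int_0^\infty T(a+b)\,da\,db\ \le\ \tfrac12+\tfrac12J.$$

Hence $J\le1$, and $I(f+g)/I(f)=1+J\le2$.

(b) Let $x_0$ maximise $f$ on $P$. By convexity, the vector field $(x-x_0)e^{f(x)}$ has nonnegative outward flux through $\partial P$. Its divergence is $(d+f(x)-f(x_0))e^{f(x)}$. Integrating over $P$ gives $d+f(c_f)-f(x_0)\ge0$. □

**2.2. Closing a selection.** Any one inequality valid on $P$ follows from at most $d$ of the constraints.

**Lemma 4.** *Let $f$ be affine and $M=\max_Pf$. There is $\mu\in\mathbb R^N_{\ge0}$ with at most $d$ nonzero entries such that $M-f=\sum_i\mu_is_i$ on $\mathbb R^d$.*

*Proof.* Let $x_0$ maximise $f$ on $P$. By Farkas' lemma, $-\nabla f$ is a nonnegative combination of those $\nabla s_i$ with $s_i(x_0)=0$. By the conic Carathéodory theorem, $d$ of them suffice. The two sides of the identity then have the same gradient, and both vanish at $x_0$. □

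## 3. The lower bounds

The examples limiting the Steinitz radius and the volume factor are known: they are fine polytopal approximations of the ball [6, 10]. For homothety, a section of the cube suffices.

**Proposition 5.** *There are $2d+2$ half-spaces in a $d$-dimensional space, with bounded centrally symmetric intersection $K$, such that no intersection of $2d$ of them lies in a translate of $\lambda K$ with $0\le\lambda<(d+1)/2$.*

*Proof.* In the hyperplane $\sum_ix_i=0$ of $\mathbb R^{d+1}$ take the half-spaces $\pm x_i\le1$. A subfamily of size $2d$ omits one of them, and by symmetry we may assume that it omits $x_1\le1$. Its intersection then contains $(d,-1,\dots,-1)$ and $(-1,1,0,\dots,0)$. The first coordinates of these points differ by $d+1$. On a translate of $\lambda K$ the first coordinate varies by only $2\lambda$. □

## 4. The extremal simplex

**Proposition 6.** *Let $\mathcal E$ be the ellipsoid of largest volume in $P$. There are a point $c$, a basis $u_1,\dots,u_d$ of $\mathbb R^d$ and a set $S$ of at most $2d$ indices such that, with*

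$$\Delta=\Big\{c+\sum_jy_ju_j:\ y_j\ge-1\text{ for all }j,\ \ \sum_jy_j\le d\Big\},$$

(a) $c\pm u_j/4\in P$ *for every $j$;*

(b) $P_S\subset\Delta$;

(c) $\operatorname{vol}\Delta\le(30\sqrt d)^d\operatorname{vol}\mathcal E$.

*Proof.* Consider all $d$-tuples $(f_1,\dots,f_d)$ in which each $f_j$ is a nonnegative multiple of some $s_i$, and put

$$\Phi(f_1,\dots,f_d)=\frac{|\det(\nabla f_1,\dots,\nabla f_d)|}{I(f_1+\dots+f_d)}. \tag{5}$$

There are finitely many choices of indices. For each choice, $\Phi$ is continuous in the multipliers and tends to $0$ at infinity, by (4). The gradients $\nabla s_i$ span $\mathbb R^d$ because $P$ is bounded. So $\Phi$ attains a positive maximum $\Phi^*$.

Fix a maximiser, and put $f=\sum_jf_j$ and $c=c_f$. Let $(u_j)$ be the basis dual to $(\nabla f_j)$.

*Rescaling.* Replacing $f_j$ by $(1+\tau)f_j$ multiplies the numerator of (5) by $1+\tau$. By (3), it multiplies the denominator by $1+\tau f_j(c)+O(\tau^2)$. Both signs of $\tau$ are allowed, so

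$$f_j(c)=1\quad\text{for every }j,\qquad f(c)=d. \tag{6}$$

*Exchange.* Fix $i$ and $j$, and replace $f_j$ by $g=s_i/(2s_i(c))$. The numerator is multiplied by $|\langle\nabla g,u_j\rangle|$. Since $f_j\ge0$ on $P$, Lemma 3(a) gives

$$I(f-f_j+g)\le I(f+g)\le2I(f).$$

Maximality forces $|\langle\nabla g,u_j\rangle|\le2$, that is,

$$|\langle\nabla s_i,u_j\rangle|\le4s_i(c).$$

So $s_i(c\pm u_j/4)\ge0$ for all $i$ and $j$, which is (a).

*Closing.* By (6) and Lemma 3(b), $\max_Pf\le2d$. By Lemma 4, at most $d$ of the constraints imply $f\le2d$. Let $S$ consist of their indices together with those of $f_1,\dots,f_d$. On $P_S$ we have $f_j\ge0$ for all $j$, and $f\le2d$. By (6), $f_j(c+\sum_ly_lu_l)=1+y_j$, so these inequalities define $\Delta$. This is (b).

*Volume.* An affine change of variables multiplies $\Phi$ by a constant, so we may assume $\mathcal E=B$. John's theorem [18] gives unit vectors $n_l\in\partial P$ and weights $\gamma_l>0$ with

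$$\sum_l\gamma_ln_l=0,\qquad\sum_l\gamma_ln_ln_l^\top=I_d,\qquad\sum_l\gamma_l=d.$$

A hyperplane supporting $P$ at $n_l$ is tangent to $B$. Hence each function $1-\langle n_l,\cdot\rangle$ is a positive multiple of some $s_i$.

We build a competitor $(g_1,\dots,g_d)$ one term at a time. Suppose $g_1,\dots,g_m$ have been chosen with independent gradients, where $0\le m<d$. Let $x=c_{g_1+\dots+g_m}$, and let $\Pi$ be the orthogonal projection onto the complement of those gradients. Since $|\Pi n_l|\le1$,

$$\sum_l\gamma_l|\Pi n_l|\ge\sum_l\gamma_l|\Pi n_l|^2=d-m,\qquad\sum_l\gamma_l\big(1-\langle n_l,x\rangle\big)=d.$$

So some $l$ satisfies $|\Pi n_l|\ge\frac{d-m}d\big(1-\langle n_l,x\rangle\big)$. Put

$$g_{m+1}=\frac{1-\langle n_l,\cdot\rangle}{2(1-\langle n_l,x\rangle)}.$$

Then $|\Pi\nabla g_{m+1}|\ge(d-m)/(2d)$. By Lemma 3(a), adding $g_{m+1}$ at most doubles the integral. After $d$ steps,

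$$\Phi^*\ge\frac{d!/(2d)^d}{2^d\operatorname{vol}P}.$$

Let $D$ be the numerator of (5) at the maximiser. As $f\ge0$ on $P$,

$$D=\Phi^*I(f)\ge\Phi^*\operatorname{vol}P\ge\frac{d!}{(4d)^d}.$$

Therefore

$$\operatorname{vol}\Delta=\frac{(2d)^d}{d!\,D}\le8^d\Big(\frac{d^d}{d!}\Big)^2\le(8e^2)^d.$$

The ball $B$ contains a cube of volume $(2/\sqrt d)^d$, and $4e^2<30$. This gives (c). □

## 5. The extremal zonotope

We now replace the determinant in (5) by the volume of an eroded zonotope, and allow the number of terms to vary at a price.

**Theorem 7.** *Let $v_1,\dots,v_N\in\mathbb R^d$, let $p$ be a probability vector with $\sum_ip_iv_i=0$, and let $0<\varepsilon\le1$. There is a probability vector $q$ with at most $(2+\varepsilon)d$ nonzero entries such that $\sum_iq_iv_i=0$ and*

$$\sum_iq_i|\langle v_i,u\rangle|\ \ge\ \frac{\varepsilon^2}{80}\sum_ip_i|\langle v_i,u\rangle|\qquad\text{for all }u\in\mathbb R^d. \tag{7}$$

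*Proof.* Discard the indices with $p_i=0$. If all remaining vectors vanish, one of them suffices. Otherwise we pass to their span, and so assume that they span $\mathbb R^d$. Put $s_i(x)=1-\langle v_i,x\rangle$. Then $P$ is bounded with $0$ in its interior, and

$$\sum_ip_is_i\equiv1. \tag{8}$$

*The extremal problem.* Set $\kappa=\varepsilon/4$ and $\rho=\varepsilon^2d/32$. For $t\in\mathbb R^N_{\ge0}$ define

$$f_t=\sum_it_is_i,\qquad Z_t=\sum_it_i[-v_i,v_i],\qquad L_t=\{x:x+\rho Z_p\subset Z_t\}.$$

The zonotope $Z_t$ has support function $h_t(u)=\sum_it_i|\langle v_i,u\rangle|$. We maximise

$$\Psi(t)=\kappa^{|\operatorname{supp}t|}\,\frac{\operatorname{vol}L_t}{I(f_t)}. \tag{9}$$

If $t^{(m)}\to t$, a point lying in infinitely many $L_{t^{(m)}}$ lies in $L_t$. These sets are uniformly bounded, so $\operatorname{vol}L_t$ is upper semicontinuous by Fatou's lemma. The factor $\kappa^{|\operatorname{supp}t|}$ is also upper semicontinuous, since $\kappa<1$. As $L_t\subset Z_t$, inequality (4) shows that $\Psi\to0$ at infinity. Finally, $L_{2\rho p}=\rho Z_p$ has positive volume. So $\Psi$ attains a positive maximum.

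Fix a maximiser $t$, and write $L=L_t$, $f=f_t$ and $c=c_f$.

*A facet identity.* The polytope $L$ is defined by the inequalities

$$\langle x,n\rangle\le h_t(n)-\rho h_p(n),$$

where $n$ runs over the outer unit facet normals of $Z_t$. Each facet $F$ of $L$ lies in one of the corresponding hyperplanes. Let $n_F$ be its normal, and put

$$w_F=\frac{\operatorname{vol}_{d-1}F}{\operatorname{vol}L},\qquad\phi_i=\sum_Fw_F|\langle v_i,n_F\rangle|.$$

The volume formula for a polytope gives $\sum_Fw_F\big(h_t(n_F)-\rho h_p(n_F)\big)=d$. That is,

$$\sum_it_i\phi_i=d+\rho\sum_ip_i\phi_i. \tag{10}$$

*Changing one weight.* We claim that for every $i$,

$$\operatorname{vol}L_{t+\tau e_i}\ge(1+\tau\phi_i)\operatorname{vol}L\qquad\text{for all }\tau\ge-t_i. \tag{11}$$

This is trivial if $v_i=0$. Otherwise let $A$ be the $(d-1)$-volume of the projection of $L$ onto $v_i^\perp$. Cauchy's projection formula gives $2|v_i|A=\phi_i\operatorname{vol}L$. Put $J=|\tau|\,[-v_i,v_i]$.

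If $\tau\ge0$, then $L_{t+\tau e_i}\supset L+J$. Adding $J$ lengthens each chord of $L$ parallel to $v_i$ by $2\tau|v_i|$, which gives (11).

If $\tau<0$, then $Z_t=Z_{t+\tau e_i}+J$. Any $x$ with $x+J\subset L$ satisfies $x+\rho Z_p+J\subset Z_{t+\tau e_i}+J$. Comparing support functions cancels $J$, so $x\in L_{t+\tau e_i}$. The set of such $x$ is obtained from $L$ by shortening each chord parallel to $v_i$ by at most $2|\tau||v_i|$. This again gives (11).

We test the maximality of $t$ with three choices of $\tau$.

*Insertion.* For any $i$ take $\tau=1/(2s_i(c))$. The support grows by at most one, and the integral at most doubles by Lemma 3(a). By (11), $\kappa(1+\tau\phi_i)\le2$, so $\phi_i\le4s_i(c)/\kappa$. By (8), $\sum_ip_i\phi_i\le4/\kappa$. Now (10) yields

$$\sum_it_i\phi_i\le d+\frac{4\rho}\kappa=\Big(1+\frac\varepsilon2\Big)d. \tag{12}$$

*Deletion.* For $i\in\operatorname{supp}t$ take $\tau=-t_i$. The support shrinks by one, and the integral does not increase. By (11), $1-t_i\phi_i\le\kappa$. So each index of the support contributes at least $1-\kappa$ to the sum in (12), and

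$$|\operatorname{supp}t|\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,d\le(1+\varepsilon)d. \tag{13}$$

*Rescaling.* For $i\in\operatorname{supp}t$ take $\tau$ small, of either sign. The support is unchanged, so (3) and (11) give $1+\tau\phi_i\le1+\tau s_i(c)+O(\tau^2)$. Hence $\phi_i=s_i(c)$, and $f(c)=\sum_it_i\phi_i$. By (12) and Lemma 3(b),

$$M:=\max_Pf\le\Big(2+\frac\varepsilon2\Big)d\le\frac52d. \tag{14}$$

*Closing.* Lemma 4 gives $\mu\ge0$, with at most $d$ nonzero entries, such that $\sum_i(t_i+\mu_i)s_i\equiv M$. Here $M>0$, as $t\ne0$. Put $q=(t+\mu)/M$. The constant and linear parts of the identity say that $\sum_iq_i=1$ and $\sum_iq_iv_i=0$. By (13), $q$ has at most $(2+\varepsilon)d$ nonzero entries.

The set $L$ is nonempty, convex and symmetric about $0$, so it contains $0$. Thus $\rho Z_p\subset Z_t$, and by (14),

$$h_q\ge\frac{h_t}M\ge\frac\rho M\,h_p\ge\frac{\varepsilon^2}{80}\,h_p.$$

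This is (7). □

## 6. Theorems A and B

*Proof of Theorem A.* Let $X=\{v_1,\dots,v_N\}$ with $B\subset\operatorname{conv}X$.

For the first bound put $s_i=1-\langle v_i,\cdot\rangle$, so that $P=(\operatorname{conv}X)^\circ\subset B$. Apply Proposition 6. By (a), $|c|\le1$ and $|u_j|\le4$. The vertices of $\Delta$ have coordinate vectors $y=-\mathbf 1$ and $y=2d\,e_j-\mathbf 1$, so

$$\sum_j|y_j|\le3d-2\quad\text{on }\Delta. \tag{15}$$

By (b), every point of $P_S$ has norm at most $1+4(3d-2)<12d$. Hence $\max_{i\in S}\langle v_i,u\rangle\ge|u|/(12d)$ for all $u$. So $\operatorname{conv}\{v_i:i\in S\}$ contains $B/(12d)$.

For the second bound, triangulate $\operatorname{conv}X$ with vertices in $X$. This expresses each unit vector $\theta$ as a convex combination $\sum_i\lambda_i(\theta)v_i$ with measurable coefficients. Take $\theta$ uniform on the sphere and put $p_i=\mathbb E\lambda_i(\theta)$. Then $\sum_ip_iv_i=0$, and

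$$\sum_ip_i|\langle v_i,u\rangle|\ge\mathbb E|\langle\theta,u\rangle|\ge\sqrt{\frac2{\pi d}}\,|u|.$$

The last step holds because a standard Gaussian vector $G$ satisfies $\sqrt{2/\pi}=\mathbb E|G_1|=\mathbb E|G|\cdot\mathbb E|\theta_1|$ and $\mathbb E|G|\le\sqrt d$.

Take $q$ from Theorem 7 and let $S=\operatorname{supp}q$. Since $\sum_iq_iv_i=0$,

$$\max_{i\in S}\langle v_i,u\rangle\ge\sum_iq_i\langle v_i,u\rangle_+=\frac12\sum_iq_i|\langle v_i,u\rangle|\ge\frac{\varepsilon^2}{160}\sqrt{\frac2{\pi d}}\,|u|.$$

As $160\sqrt{\pi/2}<201$, the second bound follows. □

*Proof of Theorem B.* Suppose first that $\mathcal F$ consists of half-spaces, so that $K=P$. Take $K'=P_S$ from Proposition 6. The convex set $(P-c)\cap(c-P)$ contains every $\pm u_j/4$, so (15) gives assertion 1. The edge vectors of $\Delta$ are $2d\,u_j$ and $2d(u_j-u_l)$. By (a), both $|u_j|$ and $|u_j-u_l|$ are at most $4\operatorname{diam}P$, which gives assertion 2. Assertion 3 follows from (c).

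For the last assertion, place the origin in the interior of $P$ and scale so that $\operatorname{diam}P=1$. Write the half-spaces as $\langle v_i,x\rangle\le1$. Since $P\subset B$, the hull of the $v_i$ contains $B$. By Theorem A and polarity, at most $(2+\varepsilon)d$ of the half-spaces have their intersection inside $201\varepsilon^{-2}\sqrt d\,B$.

In general, write each member of $\mathcal F$ as a countable intersection of closed half-spaces. Enumerate all these half-spaces, and let $P_m$ be the intersection of the first $m$. The closed convex sets $P_m$ decrease to the convex body $K$. They are therefore eventually bounded, and converge to $K$ in the Hausdorff metric, in diameter and in volume.

Apply the half-space case to $P_m$, with centre $c_m$. Replace each selected half-space by the member of $\mathcal F$ that it came from; this only shrinks the intersection. Since $\mathcal F$ is finite, there is a subsequence along which the subfamily is constant and $c_m$ converges to some $c\in K$. The diameter and volume bounds pass to the limit. For $x\in K'$ we have $c_m\pm(x-c_m)/(12d)\in P_m$, so $c\pm(x-c)/(12d)\in K$. This is assertion 1. □

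## 7. Consequences for data selection

Let $\ell_1,\dots,\ell_N$ be differentiable convex losses on $\mathbb R^d$. Let $w^*$ minimise their average, and put $g_i=\nabla\ell_i(w^*)$.

Say that a set $S$ of examples has *tolerance* $\delta>0$ if the following holds. For every differentiable convex regulariser $R$ with $|\nabla R(w^*)|\le\delta$, there is a convex combination $F$ of the losses in $S$ such that $w^*$ minimises $F+R$. The examples are fixed in advance, and only their weights depend on $R$.

**Corollary 8.** *If the full dataset has tolerance $\delta$, then some set of at most $2d$ examples has tolerance $\delta/(12d)$. For $0<\varepsilon\le1$, some set of at most $(2+\varepsilon)d$ examples has tolerance $\varepsilon^2\delta/(201\sqrt d)$.*

*Proof.* The point $w^*$ minimises $F+R$ exactly when $\nabla F(w^*)=-\nabla R(w^*)$. Linear regularisers realise every gradient in $\delta B$. So $S$ has tolerance $\delta$ exactly when $\delta B\subset\operatorname{conv}\{g_i:i\in S\}$. Apply Theorem A. □

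**Corollary 9.** *Take the squared loss, suppose that the $g_i$ span $\mathbb R^d$, and let $0<\varepsilon\le1$. Some convex combination $\sum_iq_i\ell_i$ of at most $(2+\varepsilon)d$ losses has $w^*$ as its unique minimiser and satisfies*

$$\sum_iq_i|\langle g_i,u\rangle|\ge\frac{\varepsilon^2}{80N}\sum_i|\langle g_i,u\rangle|\qquad\text{for all }u.$$

*Proof.* Apply Theorem 7 to the gradients with uniform $p$. Then $w^*$ is stationary for $\sum_iq_i\ell_i$. By (7), the selected gradients span $\mathbb R^d$. Each is a multiple of its feature vector, so the selected Hessian is positive definite. □

## 8. The reach of the method

Both constructions spend up to $d$ points, through Lemma 4, on a single inequality. With $2d$ points in total, the resulting outer body is a simplex. A simplex containing $B$ has circumradius at least $d$. So when $P$ is close to a ball, no argument that ends with an enclosing simplex can improve the order $1/d$.

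The second bound of Theorem A overtakes the first once $\varepsilon$ exceeds a constant multiple of $d^{-1/4}$, that is, with about $d^{3/4}$ additional points. Reaching $c/\sqrt d$ with no additional points by this route would require the closing points to contribute to the zonotope as well. We do not know how to arrange that.

## Acknowledgement of provenance

The quantitative Steinitz and Helly problems are due to Bárány, Katchalski and Pach [5]. We came to them through the gradient selections of [1, 2, 3]. The division into $d$ chosen and $d$ closing constraints follows [10, 9, 6], the exchange of one vector in a determinant is Auerbach's argument, and the use of (11) is adapted from [13]. Lemmas 3 and 4 are standard. The contributions of this paper are the extremal problems (5) and (9) and the bounds drawn from them. References [8]–[16] are described from memory or through [6], and no proof above depends on them.
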